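# Tight Bounds on State Augmentation for Robust Constrained MDPs with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the state of a robust constrained Markov decision process (RCMDP) must be enlarged when there are $m$ constraints. Ganguly and Ghosh append a utility budget to the state. Their policy has worst-case expected violation at most $\epsilon$ and matches, up to $\epsilon$, every policy that is feasible on all trajectories. One budget per constraint makes the state space exponential in $m$, and they leave open whether this can be avoided. For KL and $\chi^2$ sets of radius $\rho$ and horizon $H$, we show that the number of additional bits needed in the worst case is
$$\min\Big\{H,\ \ \frac{\rho H^3}{\epsilon^2},\ \ \frac{H^2}{\epsilon^2}\log\Big(1+\frac{m\epsilon^2}{H^2}\Big)\Big\},$$
up to a squared logarithm that involves neither $m$ nor $\rho$. The lower bound uses two states and two actions, and it covers all randomized policies. Exponential growth is therefore unavoidable at high accuracy. When $\epsilon$ is a fixed fraction of $H$, polylogarithmically many bits suffice, and the policy can be learned with a sample size independent of $m$. This saving is lost under the stronger benchmark of expected constraints. Matching that benchmark needs $\Omega(\min\{m,H,\rho H\})$ bits even at $\epsilon=H/1000$, and approximating it is NP-hard at a constant relative accuracy.

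## I. Introduction

A constrained Markov decision process (CMDP) asks for the largest expected reward among policies whose expected utilities reach given thresholds. For a fixed transition model, some optimal policy looks only at the current state and time, however many constraints there are [2], [3]. A robust CMDP requires the guarantees to hold against an adversary $\xi$ that perturbs the transitions:
$$V^*=\max_\pi\ \min_\xi \mathbb E^{\pi,\xi}[R]\quad\text{subject to}\quad \min_\xi \mathbb E^{\pi,\xi}[G_j]\ge b_j\quad\text{for all } j\in[m].\tag{1}$$
Here $R$ is the total reward of an episode and $G_j$ is the $j$-th total utility.

Ganguly and Ghosh [1] showed that Markov policies can be sub-optimal for (1). For $m=1$, they add the remaining budget to the state. They compete with $V^\diamond$, the best worst-case reward of a policy that meets the thresholds on every trajectory. With $m$ constraints, their construction stores $\mathcal O(m\log(H^2/\epsilon))$ bits, and the same factor enters their $\chi^2$ sample bound through a union bound. They pose limiting this growth as a direction for future work. This leads to our question:

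> *How small can the augmented state be under the criterion of [1], and does the answer survive if $V^\diamond$ is replaced by $V^*$?*

**Definition 1.** Let $V_r^\pi=\min_\xi\mathbb E^{\pi,\xi}[R]$ and $\mathrm{Violation}(\pi)=\max_j\,(b_j-\min_\xi\mathbb E^{\pi,\xi}[G_j])$. A policy is an *$\epsilon$-solution* if $\mathrm{Violation}(\pi)\le\epsilon$ and $V_r^\pi\ge V^\diamond-\epsilon$.

For $m=1$ this is the criterion of [1]. Throughout, we write
$$\alpha=\frac{\epsilon}{H},\qquad \Psi=\min\Big\{H,\ \frac{\rho H}{\alpha^2},\ \frac{\log(1+m\alpha^2)}{\alpha^2}\Big\}.$$

**Our Contributions:**

- We prove that $\epsilon$-solutions can require $\Omega(\Psi)$ bits, whatever statistic of the history they store (Theorem 1).
- We prove a matching upper bound up to logarithms (Theorem 2). Once $m$ exceeds about $\alpha^{-2}$, a random sample of the trajectory can replace the budgets.
- We learn a policy that stores $\tilde{\mathcal O}(\alpha^{-2}\log(2m))$ bits from $\tilde{\mathcal O}(|\mathcal S||\mathcal A|H^5/\epsilon^2)$ samples. This is the single-constraint sample size of [1], with no dependence on $m$ (Theorem 3).
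- We show that at constant $\alpha$, matching $V^*$ needs memory exponential in the number of constraints, and that approximating $V^*$ is NP-hard (Theorem 4).

### A. Other Related Works

**Constraints on every trajectory:** Tracking cumulative costs is the standard way to enforce such constraints [5]. Chatterjee, Randour and Raskin [6] prove that winning multi-dimensional energy games can require exponential memory, using a game in which one player must copy the other. Our first instance borrows this copying structure. Their bound concerns exact satisfaction on all plays, so it does not apply to Definition 1, which needs no memory when $\rho=0$.

**RCMDP and multi-objective games:** Exact achievability in multi-objective stochastic games is PSPACE-hard [7]. Kitamura et al. [8] show that feasibility of rectangular RCMDPs is NP-hard over stationary Markov policies. Exponential memory is also needed for almost-sure reachability in multi-environment MDPs, where the uncertainty is not rectangular [9].

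**Sketching:** Liberty et al. [10] show that subsampling is essentially the smallest sketch for estimating itemset frequencies. Ben-Eliezer and Yogev [11] show that Bernoulli sampling withstands adaptive streams, and Lemma 1 below is a martingale argument of that kind. The correlation step in our lower bound is in the style of fingerprinting arguments [12], [13]. Our construction for small $\rho$ combines the averaging of Derman and Strauch [3] with a promised value [14].

## II. Problem Formulation

**Robust CMDP:** The state set $\mathcal S$ and action set $\mathcal A$ are finite, and the initial state is fixed. At step $h\in[H]$ the agent receives a known reward $r_h(s,a)\in[0,1]$ and known utilities $g_{j,h}(s,a)\in[0,1]$. The thresholds $b_j$ lie in $[0,H]$.

**Uncertainty set:** Around the nominal kernel $P^0$ we take
$$\mathcal P_{h,s,a}=\{P\in\Delta(\mathcal S):D(P,P^0_{h,s,a})\le\rho\},$$
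where $D$ is the KL or the $\chi^2$ divergence and $\rho>0$. Logarithms are natural, so $D_{\rm KL}\le D_{\chi^2}$. Neither ball leaves the nominal support. We write $\mathcal L_{\mathcal P}W=\min_{P\in\mathcal P}\sum_{s'}P(s')W(s')$.

**Adversary:** As in [1], the adversary is dynamic. It picks an element of $\mathcal P_{h,s_h,a_h}$ after seeing all states and actions so far, and each objective has its own adversary. A static adversary picks one kernel in advance.

**Benchmark:** A policy is *per-step feasible* if $G_j\ge b_j$ for all $j$ on every trajectory that some adversary can produce. Let $\pi^\diamond$ maximize $V_r^\pi$ among these policies, and let $V^\diamond$ be its value. We keep the standing assumption of [1].

**Assumption 1.** A per-step feasible policy exists.

## III. Augmented RCMDP

A lower bound must allow any augmentation, so we use the following general notion.

**Definition 2.** A policy *uses $B$ bits* if it keeps an auxiliary state $w_h$ in a set $\mathcal W$ with $|\mathcal W|\le2^B$, where
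$$a_h\sim\pi_h(\cdot\mid s_h,w_h),\qquad w_{h+1}\sim U_h(\cdot\mid s_h,w_h,a_h,s_{h+1}).$$
The kernels $\pi_h,U_h$ and the law of $w_1$ are arbitrary.

Our lower bounds hold when $w_h$ is hidden from the adversary. Our upper bounds hold even when it is visible.

**The ledger.** Fix $k\in(0,H]$ and an integer $K\ge6k$, and put $p=k/H$. After each step, toss an independent coin $\omega_h\sim\mathrm{Bernoulli}(p)$. If $\omega_h=1$, append $(h,s_h,a_h)$ to a list, which we call the *ledger*. A ledger that would exceed $K$ entries becomes the symbol $\bot$ permanently.

Let $\lambda_h$ be the ledger at the start of step $h$. It takes at most $(1+|\mathcal S||\mathcal A|H)^K+1$ values. Unless $\lambda_{H+1}=\bot$, the final ledger determines all the estimates
$$\hat G_j=p^{-1}\sum_{h=1}^H\omega_h\,g_{j,h}(s_h,a_h).$$

**Lemma 1.** *For any policy and adversary, both of which may depend on past coins, and any $\theta\ge0$,*
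$$\mathbb E\hat G_j=\mathbb EG_j,\qquad \mathbb E\,e^{\theta(G_j-\hat G_j)}\le e^{\theta^2H^2/(2k)},\qquad \Pr(\lambda_{H+1}=\bot)\le2^{-K}.$$

*Proof.* The coin $\omega_h$ is independent of the past and of $g=g_{j,h}(s_h,a_h)$, which gives the first claim. Conditionally on these,
$$\mathbb E\,e^{-\theta\omega_hg/p}\le1-\theta g+\frac{\theta^2}{2p}\le e^{-\theta g+\theta^2/(2p)}.$$
Iterating over $h$ gives the second claim. Finally, $\Pr(\sum_h\omega_h\ge K)\le(ek/K)^K\le2^{-K}$. $\square$

## IV. Algorithm

We run robust value iteration on the pair (state, ledger), with a terminal penalty. Call a final ledger *bad* if it equals $\bot$ or if $\hat G_j<b_j-\epsilon/4$ for some $j$.

**Algorithm 1: Ledger Value Iteration**

1. Set $k=\min\{H,\,32\alpha^{-2}\log(64m/\alpha^2)\}$, $K=\lceil6k\rceil$ and $M=8H/\alpha$.
2. Set $J_{H+1}(s,\lambda)=-M\cdot\mathbb 1\{\lambda\text{ is bad}\}$.
3. For $h=H,\dots,1$:
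   - Draw $N$ fresh samples from each $P^0_{h,s,a}$. Let $\hat{\mathcal P}_{h,s,a}$ be the ball of radius $\rho$ around their empirical law.
   - For every $(s,\lambda,a)$, let $\lambda^+$ be $\lambda$ with $(h,s,a)$ appended, and compute
$$Q_h(s,\lambda,a)=r_h(s,a)+\mathcal L_{\hat{\mathcal P}_{h,s,a}}\big[pJ_{h+1}(\cdot,\lambda^+)+(1-p)J_{h+1}(\cdot,\lambda)\big].$$
   - Set $J_h(s,\lambda)=\max_aQ_h(s,\lambda,a)$, and let $\hat\pi_h(s,\lambda)$ be the first maximizer.
4. Output $\hat\pi$.

## V. Results

### A. Main Results

All four theorems hold for both divergences. We have not optimized the constants.

**Theorem 1 (Lower bound).** *For all $H,m,\rho$ and $0<\epsilon\le H/48$, there is an RCMDP with two states, two actions and $m$ constraints that satisfies Assumption 1, in which every policy with violation at most $\epsilon$ uses at least*
$$\tfrac1{32}\big\lfloor \Psi/60000\big\rfloor$$
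*bits. This holds even if violation is measured only against static adversaries.*

See Appendix A for the proof. If $\epsilon\le\sqrt H$, $m\le H$ and $\rho\ge(\epsilon/H)^2$, then $\Psi\ge m/2$. In this range every augmentation needs $2^{\Omega(m)}$ states, so the budget vector of [1] is optimal up to a logarithmic factor in the number of bits.

**Theorem 2 (Matching upper bound).** *Let $0<\epsilon\le H$ and $\ell=\log(4|\mathcal S||\mathcal A|H/\alpha)$. Every RCMDP that satisfies Assumption 1 has an $\epsilon$-solution that uses $\mathcal O(\ell^2(1+\Psi))$ bits.*

See Appendix B. The required memory thus grows linearly in $m$ until $m\approx\alpha^{-2}$, and logarithmically afterwards. It stops growing when it reaches $H$ or $\rho H/\alpha^2$.

For the next result, let $c_\rho=(1+\rho)^2/(\sqrt{1+\rho}-1)^2$ for $\chi^2$. For KL, let $c_\rho=(1+\rho^{-2})\zeta^{-2}$, where $\zeta$ is the smallest positive nominal probability.

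**Theorem 3 (Sample complexity).** *Under Assumption 1 and for $0<\epsilon\le H$, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\delta$, using*
$$\tilde{\mathcal O}\big(c_\rho|\mathcal S||\mathcal A|H^5/\epsilon^2\big)$$
*samples. The hidden logarithms do not involve $m$. The output uses $\mathcal O(\ell\alpha^{-2}\log(2m/\alpha))$ bits.*

See Appendix C. For fixed $\alpha$, the algorithm performs quasi-polynomially many robust backups.

**Theorem 4 (The expected-constraint benchmark).** *Let $T=\lfloor H/2\rfloor$. Both statements concern RCMDPs with six actions that satisfy Assumption 1.*

*(a) For all $H,m,\rho$ and $0<\epsilon\le H/1000$, there is an instance with $\mathcal O(m)$ states in which every policy with violation at most $\epsilon$ and $V_r^\pi\ge V^*-\epsilon$ uses at least $\frac18\lfloor\min\{m,H,\rho H\}/32\rfloor$ bits.*

*(b) There is an absolute constant $\alpha_0>0$ such that, for every fixed $\rho$ and $\epsilon=\alpha_0H$, it is NP-hard to distinguish the following cases, even when the model is given:*

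- *$V^*=T$;*
- *every history-dependent policy with violation at most $\epsilon$ has $V_r^\pi<T-\epsilon$.*

See Appendix D.

**On the benchmark.** Take $m=H$, $|\mathcal S||\mathcal A|=\mathcal O(H)$, a fixed $\rho$ and a small fixed $\alpha$. The theorems give the following worst-case comparison.

| Benchmark | Bits | Planning |
|---|---|---|
| $V^\diamond$ | $\mathcal O(\log^2H)$ | quasi-polynomial |
| $V^*$ | $\Omega(H)$ | NP-hard |

The entire history fits in $\mathcal O(H\log H)$ bits, so matching $V^*$ permits almost no compression. Ganguly and Ghosh chose $V^\diamond$ because $V^*$ appeared computationally difficult. With many constraints, Theorem 4 confirms that the difficulty is real.

**Comparison with prior work.** For Definition 1, the only earlier bounds we know are from [1]: zero bits can fail, and one budget per constraint suffices. Compared with the hardness results of [7], [8], Theorem 4 simultaneously allows arbitrary policies and an error of a constant fraction of the horizon in every objective.

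### B. Analysis

**Lower bound.** Nature draws $n$ fair signs, and the agent is later asked to replay them. Random play meets every constraint in nominal expectation. However, each constraint's adversary can bias the signs slightly in its own direction, and the agent's mean output must follow. Averaging over the constraints shows that the output is correlated with the signs *under the nominal model*. This correlation requires $\Omega(n)$ bits.

**Upper bound.** The benchmark policy is feasible on every trajectory, so its ledger is rarely bad. Conversely, any policy whose ledger is rarely bad is nearly feasible, because $\hat G_j$ is unbiased. When $\rho H$ is small, it is enough to reproduce the benchmark's nominal ledger distribution, and a shorter ledger does this.

**Separation.** A policy that is feasible only in expectation may have a bad ledger most of the time. In the instance for Theorem 4, the adversary can make a single earlier decision determine the utility of half the episode. The policy must then remember nearly all its decisions.

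### C. Extension: Total Variation

For TV balls with $\rho\ge\alpha$, Theorems 1 and 2 hold with $\Psi=\min\{H,\alpha^{-2}\log(1+m\alpha^2)\}$. The required changes are in Appendix E.

## VI. Conclusion and Future Works

We determined, up to a squared logarithm, the number of bits that the guarantee of [1] requires with any number of constraints. We also showed that the savings available at moderate accuracy depend on the per-step benchmark.

Three questions remain. The construction that attains $\rho H/\alpha^2$ is an existence proof, and we give no algorithm of matching cost. We do not know whether the quasi-polynomial cost of Algorithm 1 is necessary. For TV balls with $\rho<\alpha$, the right dependence on $\rho$ is open.

## Appendix

### A. Proof of Theorem 1

Both memory lower bounds end with the following fact.

**Lemma 2.** *Let $z$ be uniform on $\{\pm1\}^n$, let $w\in\mathcal W$ depend arbitrarily on $z$, and let $f:\mathcal W\to[-1,1]^n$. If $\mathbb E\langle z,f(w)\rangle\ge cn$ with $c>0$, then $\log|\mathcal W|\ge c^2n/2$.*

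*Proof.* For each fixed $w'$, the variable $\langle z,f(w')\rangle$ is sub-Gaussian with variance proxy $n$. Hence $cn\le\mathbb E\max_{w'}\langle z,f(w')\rangle\le\sqrt{2n\log|\mathcal W|}$. $\square$

**Parameters.** Let $n=\lfloor\Psi/60000\rfloor$. We may assume $n\ge1$, and then $m\ge\Psi\ge2$. Put
$$t=24\alpha\le\tfrac12,\qquad L=\lfloor H/(3n)\rfloor,\qquad d=\lfloor m/2\rfloor.$$
The three terms of $\Psi$ give, in order,
$$nL\ge H/6,\qquad 16t^2\le\rho L,\qquad nt^2\le\log(1+dt^2/16).\tag{2}$$
For the second inequality, use $\rho L\ge\rho H/(6n)\ge10^4\alpha^2$. For the third, use $dt^2/16=36d\alpha^2\ge m\alpha^2$.

**Instance.** Let $\mathcal S=\mathcal A=\{\pm1\}$ and $r\equiv0$. Transitions do not depend on actions. Each constraint is indexed by a vector $u\in\{\pm1\}^n$. The episode consists of $n$ writing blocks, then $n$ replay blocks, then idle steps.

- *Writing block $i$* has $2L$ steps and starts in state $-1$. In each of its first $L$ steps, state $-1$ moves to $+1$ with probability $q=1-2^{-1/L}$, and state $+1$ stays. The resulting state $z_i$ is a fair sign. It is held for the next $L$ steps, in which state $s$ pays $(1-u_is)/2$ to constraint $u$. The state then resets to $-1$.
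- *Replay block $i$* has $L$ steps, all in state $-1$. Action $a$ pays $(1+u_ia)/2$ to constraint $u$. Let $y_i\in[-1,1]$ be the average action in the block.

All other utilities are zero, and every threshold is $nL$. Thus
$$G_u-nL=\tfrac L2\langle u,y-z\rangle.\tag{3}$$
Playing $y=z$ is per-step feasible. The constraints are $\pm u^1,\dots,\pm u^d$, chosen in Step 2, with one repeated if $m$ is odd. We write $\mathbb E^0$ for nominal expectation.

**Step 1 (the adversary).** We claim that for each $u$, some static adversary has likelihood ratio
$$\Lambda_u(z)=\prod_{i=1}^n(1+tu_iz_i)$$
with respect to the nominal run.

Fix a block $i$ and put $\mu=tu_i$. Let $\phi_l$ be the nominal mean of $1+\mu z_i$, given that the state is still $-1$ after $l$ transitions. Then
$$\phi_0=1,\qquad \phi_L=1-\mu,\qquad |\phi_l-1|\le t,\qquad \phi_l=q(1+\mu)+(1-q)\phi_{l+1}.$$
At transition $l+1$, replace $q$ by $q_l=q(1+\mu)/\phi_l$. Since $1-q_l=(1-q)\phi_{l+1}/\phi_l$, the likelihood ratio of the block telescopes to $1+\mu z_i$.

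We also have $|q_l/q-1|\le2t/(1-t)\le4t$. The $\chi^2$ divergence of the modified transition is therefore
$$\frac{(q_l-q)^2}{q(1-q)}\le16t^2(2^{1/L}-1)\le\frac{16t^2}{L}\le\rho.$$
The modified transition lies in both balls, which proves the claim.

**Step 2 (the constraints).** Define
$$\Delta_u=\frac{\Lambda_u-\Lambda_{-u}}2,\qquad F(z)=\frac1d\sum_{j=1}^du^j\Delta_{u^j}(z).$$
For fixed $z$ and uniformly random $u$, independence of the coordinates gives $\mathbb E_u[u\Delta_u(z)]=tz$ and
$$\mathbb E_u[\Delta_u(z)^2]=\frac{(1+t^2)^n-(1-t^2)^n}2=\sum_{l\text{ odd}}\binom nlt^{2l}\le e^{nt^2}-1.$$
Draw $u^1,\dots,u^d$ independently and uniformly. For every $z$, the mean of $\|F(z)-tz\|_2^2$ is then at most $n(e^{nt^2}-1)/d$. By (2), we can fix vectors for which
$$\mathbb E^0\|F(z)-tz\|_2^2\le nt^2/16.\tag{4}$$
This choice does not depend on any policy.

**Step 3 (correlation).** Consider a policy with violation at most $\epsilon$. Under the adversary of Step 1, the mean of $\langle u,z\rangle$ is $nt$. By (3) and $nL\ge H/6$, every constraint $u$ satisfies
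$$\mathbb E^0[\Lambda_u(z)\langle u,y\rangle]\ge nt-2\epsilon/L\ge nt/2.$$
Averaging over $\pm u^1,\dots,\pm u^d$ gives $\mathbb E^0\langle F(z),y\rangle\ge nt/2$.

Since $\|y\|_2\le\sqrt n$, Cauchy–Schwarz and (4) give $\mathbb E^0\langle F(z)-tz,y\rangle\le nt/4$. Subtracting and dividing by $t$ yields
$$\mathbb E^0\langle z,y\rangle\ge n/4.$$

Let $w$ be the auxiliary state when the replay begins. The physical state is constant from then on, so $\mathbb E^0[y\mid z,w]$ is a function $f(w)\in[-1,1]^n$. Lemma 2 gives $B\ge\log|\mathcal W|\ge n/32$. $\square$

### B. Proof of Theorem 2

We give four $\epsilon$-solutions and take the smallest. We use the following result of [4]: in a finite-horizon robust MDP with rectangular uncertainty, backward induction gives a deterministic Markov policy that is optimal among all history-dependent policies.

**(i) The history.** The policy $\pi^\diamond$ can be run with $\mathcal O(H\ell)$ bits.

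**(ii) The budgets.** This is the construction of [1] in $m$ dimensions. Round each utility up to a multiple of $\alpha$, and store the $m$ running sums in $\mathcal O(m\ell)$ bits. Allow only those actions after which the rounded sums can still be made to reach all thresholds on every trajectory.

The policy $\pi^\diamond$ uses only allowed actions, so backward induction attains reward at least $V^\diamond$. The violation is at most $H\alpha=\epsilon$.

**(iii) A ledger with a penalty.** Run Algorithm 1 with the true sets $\mathcal P_{h,s,a}$, and let $\mathcal B$ be the event that the final ledger is bad. Under $\pi^\diamond$ and any adversary, $G_j\ge b_j$ always holds. If $k=H$, then $\hat G_j=G_j$ and $\Pr(\mathcal B)=0$. Otherwise, Lemma 1 and a Chernoff bound give
$$\Pr(\mathcal B)\le m\,e^{-k\alpha^2/32}+2^{-K}\le\alpha^2/32.$$
So $\pi^\diamond$ pays an expected penalty of at most $M\alpha^2/32=\epsilon/4$. It ignores the coins, so showing them to the adversary does not change its worst-case reward.

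The policy $\hat\pi$ is optimal for the penalized problem. Hence, for every $\xi$,
$$\mathbb E^{\hat\pi,\xi}[R]-M\Pr{}^{\hat\pi,\xi}(\mathcal B)\ge V_r^{\pi^\diamond}-\epsilon/4.$$
Since $0\le R\le H$, this implies
$$V_r^{\hat\pi}\ge V_r^{\pi^\diamond}-\frac\epsilon4,\qquad \max_\xi\Pr{}^{\hat\pi,\xi}(\mathcal B)\le\frac{H+\epsilon/4}{M}\le\frac\alpha4.\tag{5}$$
On every run, $\hat G_j\ge b_j-\epsilon/4-H\mathbb 1_{\mathcal B}$. By unbiasedness,
$$\mathbb E^{\hat\pi,\xi}[G_j]\ge b_j-\epsilon/4-H\Pr{}^{\hat\pi,\xi}(\mathcal B).\tag{6}$$
Thus $\hat\pi$ is an $\epsilon$-solution with $\mathcal O(\ell\alpha^{-2}\log(64m/\alpha^2))$ bits.

**(iv) A short ledger for small radius.** Let
$$k=1+8\rho H/\alpha^2,\qquad K=\lceil6k+\log_2(8/\alpha^2)\rceil.$$
We construct an $\epsilon$-solution with $\mathcal O(K\ell)$ bits. If $k>H$, construction (i) already does this, so assume $k\le H$.

*Construction.* Let $v(\tau_h)$ be the worst-case remaining reward of $\pi^\diamond$ after the history $\tau_h=(s_1,a_1,\dots,s_h)$. Let $\bar v_h$ be $v(\tau_h)$ rounded down to a multiple of $\alpha$. The *reference process* runs $\pi^\diamond$ under $P^0$ and records $w_h=(\lambda_h,\bar v_h)$. We write $\mathbb E^{\rm ref}$ for its expectation.

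The new policy $\tilde\pi$ stores only $w_h$ and starts from the same $w_1$. At each step it does the following:

- It draws $a_h$ from its reference conditional law given $(s_h,w_h)$.
- It draws $\bar v_{h+1}$ from its reference conditional law given $(s_h,w_h,a_h,s_{h+1})$.
- It updates the ledger with a fresh coin.

No adversary leaves the nominal support, so only conditioning events of positive reference probability occur. By induction on $h$, the law of $(s_h,w_h)$ under $\tilde\pi$ and $P^0$ equals its reference law.

*Reward.* Let $\tilde V_h(s,w)$ be the worst-case remaining reward of $\tilde\pi$. We prove by backward induction that
$$\tilde V_h(s,w)\ge\mathbb E^{\rm ref}[v(\tau_h)\mid s,w]-(H+1-h)\alpha.\tag{7}$$
Both sides vanish at $h=H+1$. Suppose (7) holds at $h+1$. Then $\tilde V_{h+1}(s',(\lambda',\bar v'))\ge\bar v'-(H-h)\alpha$.

In the reference process, $s_{h+1}$ is independent of $\tau_h$ given $(s_h,w_h,a_h)$. Therefore
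$$\mathbb E^{\rm ref}[\bar v_{h+1}\mid s,w,a,s']\ge\mathbb E^{\rm ref}[v(\tau_h,a,s')\mid s,w,a]-\alpha.$$
The operator $\mathcal L$ is monotone and concave, and it commutes with adding constants. It follows that
$$\tilde V_h(s,w)\ge\mathbb E^{\rm ref}\big[r_h(s,a_h)+\mathcal L_{\mathcal P_{h,s,a_h}}v(\tau_h,a_h,\cdot)\ \big|\ s,w\big]-(H+1-h)\alpha.$$
By the Bellman equation for $\pi^\diamond$, this is (7). At $h=1$ it gives $V_r^{\tilde\pi}\ge V^\diamond-\epsilon$.

*Violation.* Let $X_j=\hat G_j$ if $\lambda_{H+1}\ne\bot$, and $X_j=b_j$ otherwise. This is a function of $\lambda_{H+1}$, so its nominal law under $\tilde\pi$ equals its reference law. In the reference process $G_j\ge b_j$ always holds, and Lemma 1 gives
$$\log\mathbb E^{\tilde\pi,P^0}e^{\theta(b_j-X_j)}\le\log\big(e^{\theta^2H^2/(2k)}+2^{-K}\big)\le\frac{\theta^2H^2}{2k}+2^{-K}.$$

By the chain rule, the run of $\tilde\pi$ under any $\xi$ has KL divergence at most $\rho H$ from its nominal run. Apply the inequality $\mathbb E_Q Y\le D_{\rm KL}(Q,P)+\log\mathbb E_Pe^Y$ to $Y=\theta(b_j-X_j)$, with $\theta=k\alpha/(2H)$. We obtain
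$$\mathbb E^{\tilde\pi,\xi}[b_j-X_j]\le\frac{\rho H}{\theta}+\frac{\theta H^2}{2k}+\frac{2^{-K}}{\theta}\le\frac{3\epsilon}4,$$
since each term is at most $\epsilon/4$. Finally, under $\tilde\pi$ and $\xi$,
$$\mathbb EG_j=\mathbb E\hat G_j\ge\mathbb EX_j-H2^{-K}\ge b_j-\epsilon.$$

**Combining the four.** The best construction uses
$$\mathcal O\Big(\ell\cdot\min\big\{H,\ m,\ \alpha^{-2}\log(64m/\alpha^2),\ \rho H\alpha^{-2}+\ell\big\}\Big)$$
bits. If $m\alpha^2\le1$, then $m\le2\alpha^{-2}\log(1+m\alpha^2)$. Otherwise,
$$\log(64m/\alpha^2)=\log(m\alpha^2)+\log(64/\alpha^4)=\mathcal O\big(\ell\log(1+m\alpha^2)\big).$$
In both cases the bound is $\mathcal O(\ell^2(1+\Psi))$. $\square$

### C. Proof of Theorem 3

For $W:\mathcal S\to[0,H]$, let $e(W)=|\mathcal L_{\mathcal P_{h,s,a}}W-\mathcal L_{\hat{\mathcal P}_{h,s,a}}W|$. We use the two one-step deviation lemmas of [1]. The first is applied to $W/H$ with net width $N^{-1/2}$.

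- **$\chi^2$:** For $N\ge2$, fixed $W$ and $x\ge0$, we have $\Pr(e(W)^2>\sigma^2(1+x))\le\exp(-x)$, where $\sigma^2=25c_\rho H^2\log(c_\rho N)/N$.
- **KL:** Let $\iota=\log(2|\mathcal S|^2|\mathcal A|H/\delta)$ and $N\ge2\iota/\zeta^2$. With probability at least $1-\delta$, we have $e(W)\le\frac{2H}{\rho\zeta}\sqrt{\iota/(2N)}$ for all $W$ and all $(h,s,a)$.

**Reduction to three values.** Empirical supports lie inside the true supports, so $\pi^\diamond$ is per-step feasible in the empirical model. Hence (5) holds in that model. Consider the three policy–payoff pairs
$$(\hat\pi,R),\qquad(\pi^\diamond,R),\qquad(\hat\pi,H\mathbb 1_{\mathcal B^c}).$$
Suppose the true and empirical worst-case values of each pair differ by at most $\epsilon/4$. Then in the true model $V_r^{\hat\pi}\ge V^\diamond-3\epsilon/4$, and $\Pr(\mathcal B)\le\alpha/2$ under every adversary. By (6), $\hat\pi$ is an $\epsilon$-solution.

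**Errors along paths.** Fix one pair and a path $(s_h,a_h,\omega_h)_{h\le H}$. There are at most $(2|\mathcal S||\mathcal A|)^H$ paths. Let $W_h(s')\in[0,H]$ be the empirical continuation value after the path up to $(s_h,a_h)$ and the successor $s'$, averaged over the coin at step $h$. Let $e_h=e(W_h)$, evaluated at $(h,s_h,a_h)$.

Each $\mathcal L$ is 1-Lipschitz in the sup norm. Backward induction therefore bounds the difference between the true and empirical values by the maximum of $\sum_he_h$ over paths. For KL, the uniform bound makes this at most $\epsilon/4$ with $N=\tilde{\mathcal O}(c_\rho H^4/\epsilon^2)$.

For $\chi^2$, note that $W_h$ depends only on samples from steps after $h$. Conditionally on those samples, $Y_h=e_h^2/\sigma^2-1$ satisfies $\Pr(Y_h>x)\le\exp(-x)$ for $x\ge0$, so $\mathbb E\exp(Y_h/2)\le2$. Integrating out the samples in the order $h=1,\dots,H$ gives
$$\mathbb E\exp\Big(\tfrac12\sum_hY_h\Big)\le2^H.$$
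Apply Markov's inequality and a union bound over the paths and the three pairs. With probability at least $1-\delta$, all of them satisfy
$$\sum_he_h\le\Big(H\sum_he_h^2\Big)^{1/2}\le\sigma H\sqrt{1+2\log(4|\mathcal S||\mathcal A|)+2\log(3/\delta)}.$$
This is at most $\epsilon/4$ with $N=\tilde{\mathcal O}(c_\rho H^4/\epsilon^2)$. In both cases the total sample size is $N|\mathcal S||\mathcal A|H$. $\square$

### D. Proof of Theorem 4

**Windows.** Let $L=\lceil1/\rho\rceil$. A *window* consists of $L$ steps, in each of which the process takes a designated exit with nominal probability $q=1/(L+1)$. Suppressing the exit has $\chi^2$ divergence $q/(1-q)=1/L\le\rho$. So in either ball, the allowed exit probabilities form an interval $[0,\bar q]$ with $\bar q\ge q$.

The adversary can *close* a window by using $0$ throughout. It can *open* the window by using $\bar q$ throughout, which gives the largest possible exit probability
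$$\beta=1-(1-\bar q)^L\ge\tfrac12.$$
Put $\gamma=\beta-\beta^2/2\le1/2$.

**Instance.** The construction takes an integer $n$ and a list of *questions*. A question $Q$ consists of a set $I_Q\subseteq[2n]$ of at most three indices and a set $\mathcal Y_Q\subseteq\{\pm1\}^{I_Q}$ of between one and six answers. The episode has four phases.

1. The agent either *quits* to an absorbing state or *enters*.
2. There are $n$ rounds. In round $i$, nature draws a nominally fair sign $z_i$, and then the agent picks a sign $x_i$. Put $x_{n+i}=x_iz_i$. The physical state holds $(z_i,x_i)$ during the round. The round ends with one window for each $l\in\{i,n+i\}$, whose exit leads to the absorbing state $(l,x_l)$.
3. The process moves to a fixed state and passes through one window per question. After exiting at $Q$, the agent picks $y\in\mathcal Y_Q$ and is absorbed in $(Q,y)$. A run with no exit stays in the fixed state.
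4. Payoffs are made only in the last $T$ steps, by which time the state no longer changes. Every state except the quit state pays reward 1.

There is one constraint for each triple $(Q,l,\varsigma)$ with $l\in I_Q$ and $\varsigma\in\{\pm1\}$. Its *harmful* states are $(l,\varsigma)$ and all $(Q,y)$ with $y_l=\varsigma$. Harmful states pay utility 0, and all other states pay 1. The threshold is any number in $[T(1-\gamma)-\epsilon,\ T(1-\gamma)]$, so it can be taken rational. Quitting is per-step feasible, so Assumption 1 holds.

**Lemma 3.** *Suppose a policy enters and always answers $y=(x_l)_{l\in I_Q}$. Suppose also that, for every constraint $(Q,l,\varsigma)$ and every adversary, $x_l$ is set to $\varsigma$ with probability at most $1/2$. Then the policy is feasible for (1), and $V^*=T$.*

*Proof.* A harmful state is reached only if $x_l$ is set to $\varsigma$ and the process then exits at the window of $l$ or the window of $Q$. This has probability at most $\frac12(1-(1-\beta)^2)=\gamma$. The reward is $T$, which is the maximum possible. $\square$

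For the converse, fix any policy. Let $\nu$ be the law of its run, conditioned on entering, when the signs $z_i$ are fair and all windows are closed. For each $Q$, define $y^Q$ as the answer given when this run is instead made to exit at the window of $Q$. The exit time is drawn independently, with the law it has in an open window conditioned on exiting.

**Lemma 4.** *Let $\alpha\le10^{-3}$. If the policy has violation at most $\epsilon$ and $V_r^\pi\ge T-\epsilon$, then $\nu(y^Q_l\ne x_l)\le120\alpha$ for every $Q$ and every $l\in I_Q$.*

*Proof.* Let $\eta=\epsilon/T\le3\alpha$. The reward bound shows that the policy enters with probability $p_0\ge1-\eta\ge1/2$.

Against constraint $(Q,l,\varsigma)$, use the following adversary. It keeps the signs $z_i$ fair, opens the window of $l$ exactly when $x_l=\varsigma$, opens the window of $Q$, and closes all other windows. Given entry, a run that reaches phase 3 has its $\nu$-probability multiplied by $1-\beta$ if $x_l=\varsigma$, and unchanged otherwise. The probability of harm is therefore
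$$p_0\Big[\beta\,\nu(x_l=\varsigma)+\beta(1-\beta)\,\nu(x_l=\varsigma,\,y_l^Q=\varsigma)+\beta\,\nu(x_l\ne\varsigma,\,y_l^Q=\varsigma)\Big].$$
By the violation bound, this is at most $\gamma+2\eta$. Summing over both values of $\varsigma$ gives
$$p_0\big[2\gamma+\beta^2\,\nu(y_l^Q\ne x_l)\big]\le2\gamma+4\eta.$$
Since $2\gamma(1-p_0)\le\eta$ and $p_0\beta^2\ge1/8$, we get $\nu(y_l^Q\ne x_l)\le40\eta\le120\alpha$. $\square$

**Proof of (a).** Let $n=\lfloor\min\{m,H,\rho H\}/32\rfloor$, which we may assume is positive. Use $n$ questions, with $I_i=\{i,n+i\}$ and all four answers allowed. There are $\mathcal O(n)$ states and $4n\le m$ constraints, and we repeat a constraint to reach $m$. Phases 1–3 take at most $3+2n+3nL\le8nL\le H/2$ steps.

Consider the policy that enters, draws each $x_i$ uniformly and answers truthfully. Because $z_i$ is drawn first, both $x_i$ and $x_iz_i$ are fair under every adversary. Lemma 3 gives $V^*=T$.

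Now take any policy as in the statement. By Lemma 4, the product of the two bits of $y^i$ equals $z_i$ with $\nu$-probability at least $1-240\alpha\ge3/4$.

Let $w$ be the auxiliary state on arrival at the fixed state of phase 3. Let $f_i(w)$ be the conditional mean of that product given $w$. Under $\nu$, the vector $z$ is uniform, and each answer is independent of $z$ given $w$. Hence $\mathbb E\langle z,f(w)\rangle\ge n/2$, and Lemma 2 gives $B\ge n/8$. $\square$

**Proof of (b).** We use the following consequence of the PCP theorem [15]. For some constant $\eta_0>0$, it is NP-hard to distinguish satisfiable instances of not-all-equal 3-SAT from instances in which every assignment violates more than an $\eta_0$ fraction of the clauses.

Set $\alpha_0=\min\{10^{-3},\eta_0/360\}$. Given an instance on variables $x_1,\dots,x_n$, create one question per clause. Its indices are the variables of the clause, and its answers are the assignments that satisfy the clause. Let $H$ be twice the length of phases 1–3. For fixed $\rho$, this construction takes polynomial time.

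If $x^*$ is a satisfying assignment, then so is $-x^*$. Consider the policy that enters, plays one of the two according to a fair coin, and answers truthfully. It meets the conditions of Lemma 3, so $V^*=T$.

Conversely, suppose some policy has violation at most $\epsilon$ and reward at least $T-\epsilon$. Each $y^Q$ satisfies its clause. By Lemma 4, the assignment $(x_1,\dots,x_n)$ drawn from $\nu$ violates each clause with probability at most $360\alpha_0\le\eta_0$. Some assignment therefore violates at most an $\eta_0$ fraction of the clauses. $\square$

### E. Total Variation

Constructions (i)–(iii) of Appendix B use only rectangularity, so they give the upper bound.

For the lower bound, use the instance of Appendix A, with both states moving nominally to $-1$ after the writing blocks. Assumption 1 still holds. The agent records the states seen in the paying steps of the writing blocks and replays them one by one, which gives $G_u=nL$ on every trajectory.

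The adversary of Step 1 changes each transition by at most $4tq\le4t/L$ in total variation. Since $n\le H/60000$, we have $L\ge10^4$, and so $4t/L\le\alpha\le\rho$. The rest of the proof is unchanged. $\square$
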